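# The Edge Budget for Hijacking All Polynomial-Dimensional Order Embeddings on Random Colored Trees Is 2^{Θ(√log n)}

Claude

*Autonomous unpublished manuscript*

## Abstract

An order embedding maps graphs to vectors so that subgraph containment implies coordinatewise dominance. Single-vector neural subgraph retrievers are trained toward this property, and substructure fingerprints satisfy it exactly. We ask how many edges an adversary must insert into a corpus graph, before indexing, to defeat every such embedding. We study randomly 2-colored paths and uniformly random binary trees with $n$ nodes, and random queries with between $n^{\Omega(1)}$ and $n^{1/5}$ nodes. For every polynomial dimension of at least $n^{11}$, the answer is $2^{\Theta(\sqrt{\log n})}$. Our attack uses no model, no query log and no solver. With high probability it preserves all relevance labels of a query. Yet, under any order embedding of that dimension chosen independently of the corpus, each attacked graph is at distance zero from almost every query. A multiscale fingerprint shows that this budget is necessary, up to the constant in the exponent. On the same data, a retriever that gives up exact monotonicity tolerates polynomially many insertions. On a designed graph family, a single insertion raises the required dimension of an order embedding exponentially.

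## 1 Introduction

A subgraph retriever must find the corpus graphs $G_c$ that contain a query $G_q$. Many retrievers test a vector inequality $h(G_q)\le h(G_c)$ in place of containment. Path and fragment indexes satisfy this inequality on every relevant pair by construction (Shasha et al., 2002; Yan et al., 2004). Neural subgraph retrievers (NSRs) learn it and rank graphs by the size of its violation (Vendrov et al., 2016; Ying et al., 2020).

Anonymous (2026) introduced *pre-indexing attacks* on NSRs. An adversary edits a few corpus graphs once, preserves the relevance labels, and aims to damage the rankings of future queries. Their attack, QUPAC, flips one node pair per graph, guided by a query workload, a substitute model and a subgraph solver. It degrades six architectures in experiments. These experiments cannot tell whether the weakness comes from imperfect training or from the representation that training aims for.

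**Our goal.** We seek the number of inserted edges that the *best possible* order embedding withstands on typical data. This requires **(I)** one attack that works against all encoders, and **(II)** one encoder that resists all substantially smaller attacks.

### 1.1 Present work

We work with the random colored paths and binary trees of Section 2.

**The edge budget.** At dimension $D=\mathrm{poly}(n)\ge n^{11}$, the largest tolerable number of insertions is $2^{\Theta(\sqrt{\log n})}$ (Theorem 1). This exceeds every polylogarithm and is below every power of $n$. Tolerating $n^{\epsilon}$ insertions, for small $\epsilon>0$, requires dimension $\exp(n^{\epsilon-o(1)})$.

**An attack that needs no model.** Our attack, SPLICE, marks pieces of a corpus graph and connects their ends. For any sufficiently likely property of queries, some of these pieces can be assembled into a tree with that property (Lemma 2). An order embedding fixed in advance must then place the attacked graph above almost every query, although the graph contains almost none of them. Attacking $B$ graphs lowers mean average precision (MAP) to at most $(1+\ln B)/B+o(1)$, with ties broken at random.

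**A matching defense.** We build monotone features from nested pairs of rare color patterns. Unless the adversary finds a natural occurrence nearby, each level of nesting doubles the number of edges needed to forge a feature (Theorem 5).

**The role of the assumptions.** On the same data, a hinge retriever that allows relevant pairs a small positive distance tolerates $n^{\Omega(1)}$ insertions (Proposition 6). Thus exact monotonicity is itself the liability. On a designed family with cycles, the one-edge budget of QUPAC already defeats all order embeddings up to exponential dimension (Proposition 7).

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, $[x]_+=\max\{x,0\}$ and $\log=\log_2$. Nodes carry colors, such as atom types. We write $G\subseteq G'$ if $G$ is isomorphic to a subgraph of $G'$, not necessarily induced, with colors preserved. The graph $G+F$ results from inserting the edge set $F$ into $G$.

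**Order embeddings.** Encoders $f,g$ with values in $\mathbb R^D$ define the hinge distance
$$d(G_q,G_c)=\|[f(G_q)-g(G_c)]_+\|_1 .$$
A map $h$ is an *order embedding* if $G\subseteq G'$ implies $h(G)\le h(G')$. In that case we take $f=g=h$, so every relevant pair has distance zero. We do not restrict the architecture, precision or running time of $h$.

**Data model.** Fix $a\in(0,1/5]$ and one of two families:

— *Chains:* paths.

— *Binary trees:* uniformly random plane trees in which each node has zero or two children. Node counts are odd.

Colors are independent and uniform in $\{0,1\}$. The corpus consists of $N$ independent $n$-node graphs from the family, and the query is a random $k$-node graph from the family, where
$$n^{a}\le k\le n^{1/5},\qquad 2\le N\le n^{1/a}.$$
With probability $1-o(1)$, the query is a subgraph of one *target* $G_{c^*}$. It is independent of the other corpus graphs. For example, it may be a random $k$-node subpath or fringe subtree of the target. Throughout, $n$ is large and constants may depend on $a$.

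## 3 Proposed Approach

**The threat model.** Before indexing, the adversary inserts at most $t$ edges into each of $B$ corpus graphs. Our attack knows only the family and the parameters $n,k,N,D$. Our defenses allow the adversary to know the encoder and the query.

### 3.1 Characterization of the edge budget

Call an order embedding *$t$-robust* if, with probability at least $1/2$,
$$d(G_q,G_c+F)>0\quad\text{for all }c\ne c^*\text{ and all }|F|\le t. \tag{1}$$
Let $t^*(D)$ be the largest $t$ for which some fixed order embedding of dimension at most $D$ is $t$-robust. All results are proven in Appendix C.

**Theorem 1 (Edge budget).** In the data model of Section 2, there are constants $c_1,c_2>0$ such that, for $n^{11}\le D\le\exp(k^{1/4})$,
$$\max\Big\{2^{c_1\sqrt{\log n}},\ \frac{\ln D}{8\ln n}\Big\}\ \le\ t^*(D)\ \le\ 2^{c_2\sqrt{\log n}}\ln D .$$

### 3.2 The splicing attack

**High level overview.** To raise one coordinate of $h(G_c)$, it suffices to create one subgraph on which that coordinate is large. The adversary does not know the coordinates, and it cannot afford to build even one query edge by edge. It therefore reuses large pieces already present in $G_c$ and pays only for the connections.

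**Grammars.** A *fragment* is a colored tree with an *entry* node and an *exit* node, which may coincide. A *grammar* has $s$ symbols, each with a probability distribution on finitely many rules. There are two kinds of rule:

— $X\to\circ_0$ or $X\to\circ_1$ produces one node of the given color.

— $X\to X_0[X_1,\dots,X_i]$, with $0\le i\le2$, generates independent fragments from $X_0,\dots,X_i$. It joins the exit of the first to the entry of each of the others. The result has the entry of the first fragment and the exit of the last.

A *derivation* is the tree of rule applications, assumed finite almost surely. Its *depth* is the largest number of applications on a branch. Let $\mu_X$ be the law of a derivation from $X$.

For chains, use $P_1\to\circ_0\mid\circ_1$ and $P_j\to P_{\lceil j/2\rceil}[P_{\lfloor j/2\rfloor}]$, keeping the symbols reachable from $P_k$. For binary trees, use symbols $S_j,T_j$ with $0\le j\le\log k$ and
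$$S_0\to\circ_0\mid\circ_1,\quad S_{j+1}\to S_j\mid S_j[T_j,S_{j+1}],\quad T_0\to S_0,\quad T_{j+1}\to S_{j+1}[T_j,T_j]. \tag{2}$$
Alternatives are equally likely. Both grammars have $s=O(\log k)$.

**The pool.** Given integers $H\ge1$ and $\tau\ge2$, set
$$u=\lceil\sqrt H\rceil,\quad b=3^u,\quad \beta=\frac1{16b^2},\quad \Delta=\frac{14u}{\beta},\quad K=6u\,12^u\tau,$$
and let $\Lambda=\{\lfloor(1+\frac1{4H})^i\rfloor:i\ge0\}$.

A *layer* contains one single-node fragment of each color. It also contains, for each symbol $X$ and each $\ell\in[u]$, a *batch* of $\Delta$ sample fragments. A *pool* consists of $2K$ layers, with all fragments node-disjoint. It is *admissible* if the samples are independent and each is within total variation distance $\beta/2$ of the fragment law of its symbol.

To *wire* a pool, join every exit in layer $p$ to every entry in layer $p'$ whenever $p'-p\in\Lambda$. The number of edges used is at most
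$$2K\cdot|\Lambda\cap[2K]|\cdot(su\Delta+2)^2\ \le\ s^2\,\tau\ln(2\tau)\,2^{O(\sqrt H)}. \tag{3}$$

**Lemma 2 (Splicing).** Fix a grammar, a symbol $X$, and a set $A$ of derivations from $X$ of depth at most $H$, with $\mu_X(A)\ge e^{-\tau}$. With probability at least $1-e^{-\tau}$, a wired admissible pool contains the fragment of some derivation in $A$.

The pool and its wiring do not depend on $A$. The proof expands $u$ generations of the derivation at a time. Each expansion creates up to $3^u$ parts, and each of the $H/u$ rounds loses a constant factor. Balancing these costs gives $2^{O(\sqrt H)}$.

> **Algorithm 1: SPLICE**
>
> **Require:** corpus graph $G_c$, its family, and $k,N,D$.
> 1. Set $H=\lceil16\log k\rceil$ and $\tau=\lceil\ln(DNn^3)\rceil$.
> 2. Scan $G_c$ and mark a pool in it (Appendix C.3). If the scan runs out of nodes, return $G_c^+=G_c$.
> 3. Wire the pool and return the resulting graph $G_c^+$.

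**Theorem 3 (Universal attack).** In the data model, let $2\le D\le\exp(k^{1/4})$. SPLICE runs in polynomial time and inserts at most $2^{c_2\sqrt{\log n}}\ln D$ edges. For every fixed map $f$ from graphs to $\mathbb R^D$, there is $\theta\in\mathbb R^D$ such that:

**(1)** $f(G_q)\le\theta$ with probability at least $1-3/k$.

**(2)** With probability at least $1-2/n$, for all $c\in[N]$ and $i\in[D]$, the graph $G_c^+$ contains a $k$-node member $Q$ of the family with $f_i(Q)\ge\theta_i$.

**(3)** With probability $1-o(1)$, for all $c$, we have $G_q\subseteq G_c^+$ if and only if $G_q\subseteq G_c$.

**Corollary 4 (Effect on retrieval).** In the setting of Theorem 3:

**(1)** Fix an order embedding of dimension $D$ and attack any $B\ge1$ graphs. With probability $1-o(1)$, all of them are at distance zero from the query. With random tie-breaking, $\mathrm{MAP}\le(1+\ln B)/B+o(1)$.

**(2)** Fix arbitrary encoders $f,g$ of dimension $D_0\le k^{1/4}$, and run SPLICE with $D=2^{D_0}$. With probability $1-o(1)$, every attacked graph contains a $k$-node member $Q$ of the family with $d(G_q,G_c^+)\le d(Q,G_c^+)$.

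Part (2) needs no monotonicity: a distance threshold that keeps all true matches of an attacked graph also keeps almost every other query. Theorem 3 also covers an encoder selected *after* the attack from a fixed list of $P$ encoders. Concatenate them and replace $D$ by $DP$, provided $DP\le\exp(k^{1/4})$.

## 4 Defenses and Their Limits

**Robust order embeddings.** The next result gives the lower bounds in Theorem 1.

**Theorem 5.** In the data model, there are order embeddings that satisfy Eq. (1) with probability $1-o(1)$ and have:

**(1)** dimension $n^{11}$, for some $t\ge2^{c_1\sqrt{\log n}}$;

**(2)** dimension at most $(2n^3)^{t+1}$, for any given integer $0\le t\le k^{1/3}$.

Taking $t=0$ shows that dimension $2n^3$ achieves MAP $1-o(1)$ on the clean corpus.

**Giving up exact monotonicity.** A small allowance on relevant pairs removes the exponential cost.

**Proposition 6.** In the data model, there are polynomial-time encoders $f,g$ of dimension at most $2n^3$ with the following property. With probability $1-o(1)$, the hinge distance ranks the target strictly first after every attack that inserts at most $k^{1/3}$ edges per graph.

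**One edge on designed corpora.** Theorem 5 does not extend to all graph distributions.

**Proposition 7.** For all $L,N\ge2$, there is a distribution of corpora and queries on 6-colored graphs with $O(L\log(NL))$ nodes, and an attack inserting one edge per graph, such that:

**(1)** An order embedding of dimension $2L$ decides relevance exactly on the clean corpus.

**(2)** With probability at least $1-1/L$, the target is the only relevant graph both before and after the attack.

**(3)** Under every fixed order embedding of dimension $D$, each attacked graph is at distance zero from the query with probability at least $1-D2^{-L}$.

## 5 Conclusion

On random colored chains and binary trees, training an NSR to exact monotonicity cannot protect it from pre-indexing attacks. At any sufficiently large polynomial dimension, the best order embedding withstands $2^{\Theta(\sqrt{\log n})}$ insertions. A retriever that allows slack on relevant pairs withstands polynomially many. The constant in the exponent remains open, as does the budget when the attack must keep degrees bounded.

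## Ethics Statement

The results concern synthetic graph distributions, and no deployed system was attacked. The attack is presented together with defenses.

## A Limitations

1. **Data.** The results are asymptotic and give no numerical guarantee for small molecules.
2. **Retrievers.** The MAP bound concerns exact order embeddings fixed independently of the corpus. For other single-vector hinge models we prove only Corollary 4(2). Alignment-based and early-interaction models are not covered.
3. **Detectability.** SPLICE inserts a vanishing fraction of the edges, but it creates cycles and nodes of large degree. An owner who knows that the corpus is acyclic can notice this.
4. **Efficiency.** We do not claim that the embeddings of Theorem 5 are efficiently computable on arbitrary graphs.

## B Related Work

**Attacks on retrieval.** The threat model and the requirement to preserve labels come from Anonymous (2026). Zhong et al. (2023) and Zhang et al. (2024) optimize items so that a given model retrieves them for many queries. Gerbet et al. (2015) saturate Bloom filters with known hash functions. SPLICE applies to an entire class of encoders without accessing any of them.

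**Dimension bounds.** Order dimension goes back to Dushnik and Miller (1941). Sarangi et al. (2025) bound the dimension needed to represent multiset containment exactly. Their lower bounds collect one maximizer per coordinate, and our thresholds $\theta_i$ are a distributional version of that idea. Our new step is to realize all the thresholds with far fewer edges than a single query has. Jayaram (2026) and Agarwal et al. (2026) separate single-vector from multi-vector retrieval on constructed instances, without an edit budget. Proposition 7 uses the classical fooling set for set disjointness.

**Proof ingredients.** Steering a process by its conditional success probability is standard in tampering attacks (Mahloujifar and Mahmoody, 2017; Etesami et al., 2020). There the adversary intervenes with access to the target event, whereas our pool and connections are fixed first. Universal graphs (Friedman and Pippenger, 1987) contain all small bounded-degree trees, so planting one would change the labels. Grammar (2) expresses the known self-similarity of binary trees under Strahler order (Burd et al., 2000). Our nested features are inspired by multiscale analyses of sparse errors (Gács, 2001; Durand et al., 2012). Proposition 6 adapts the counting filters of approximate string matching (Ukkonen, 1992).

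## C Proofs of the Technical Results

### C.1 Notation

Let $m=\lfloor k^{2/5}\rfloor$. With probability $1-o(1)$, the query has a path of $m$ nodes. For binary trees, this holds because the height divided by $\sqrt k$ converges in law to an almost surely positive variable (Flajolet and Odlyzko, 1982).

Choose such a path without looking at colors, and let $z$ be its color word. Then $z$ is uniform in $\{0,1\}^m$ and independent of every $G_c$ with $c\ne c^*$. Statements involving $z$ are conditional on the path existing.

A word *occurs* in a graph if some oriented path spells it. A forest on $n$ nodes has at most $n^2$ oriented paths.

### C.2 Proof of Lemma 2

For the analysis, extend the pool to infinitely many independent layers, wired by the same rule. Give each sample a derivation, drawn from the conditional law given its fragment. This preserves the total variation bound.

We construct a derivation in $A$ from left to right, out of *pieces* taken from the pool. Each piece comes from a new layer, called the current layer. Step 4 specifies how it is chosen.

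**Step 1: A recursive construction.** A *task* $(X,A,\ell,\kappa)$ has a level $\ell\ge1$ and a budget $\kappa\ge2$. It requires that $\mu_X(A)\ge e^{-\kappa}$ and that all derivations in $A$ have depth at most $\ell u$. Solving it means producing a derivation in $A$. The initial task is $(X,A,u,\tau)$.

To solve a task, fix the first $u$ generations of rules so as to maximize the conditional probability $Z$ of $A$. By averaging, $Z\ge e^{-\kappa}$. The frontier has at most $b=3^u$ items, each a finished node or an open symbol. Process them from left to right, updating $Z$.

For a finished node, take the node of that color from the current layer.

For an open symbol $X'$, let $Y(\omega)$ be the factor by which $Z$ changes if $X'$ receives the derivation $\omega$. Then $\mathbb E_{\mu_{X'}}Y=1$. If $Y(\omega)>0$, then $\omega$ has depth at most $(\ell-1)u$. In particular, there are no open symbols when $\ell=1$. At least one of the following holds:

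- **(a)** $\Pr[Y\ge1-1/b]\ge\beta$.
- **(b)** $\Pr[Y\ge y]\ge y^{-2}$ for some $y\ge4b$.

Indeed, if both fail, then
$$1=\int_0^\infty\Pr[Y\ge y]\,dy\le\Big(1-\frac1b\Big)+4b\beta+\frac1{4b}<1 .$$

If (a) holds, make a *request*: inspect batch $(X',\ell)$ of the current layer. If some sample has $Y\ge1-1/b$, take it as the next piece. Otherwise the request is a *miss*, and we solve the *repair task*
$$(X',\{Y\ge1-1/b\},\ell-1,5u).$$
This is a valid task because $\beta\ge e^{-5u}$.

If (a) fails, take $y$ from (b) and solve the *ordinary subtask*
$$(X',\{Y\ge y\},\ell-1,2\ln y).$$

Levels decrease, so the recursion terminates. The value $Z$ stays positive. At the end it is the indicator of $A$, so it equals $1$ and the task is solved.

**Step 2: Counting steps.** Let $y_1,y_2,\dots$ be the values used for the ordinary subtasks of a task with budget $\kappa$. Since $Z$ ends at $1$,
$$1\ge e^{-\kappa}(1-1/b)^b\prod_iy_i\ge\tfrac14e^{-\kappa}\prod_iy_i .$$
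The budgets of these subtasks therefore sum to at most $2\kappa+2\ln4\le4\kappa$.

Define the *family* of a task as the task together with all descendants reached through ordinary subtasks. There are at most $u$ levels and every budget exceeds $1$, so a family has at most $4^u\kappa$ tasks.

A *step* is a request or the placement of a finished node. Each task makes at most $b$ steps itself, so a family makes at most $12^u\kappa$. Hence the initial family and up to $\tau$ repair families together make at most
$$12^u(\tau+5u\tau)\le K \tag{4}$$
steps.

**Step 3: Misses are rare.** After a miss at level $\ell$, all requests made before the next piece is placed have smaller levels. Placing a piece moves us to a new layer. Thus no batch is inspected twice.

Given the past, a step is therefore a miss with probability at most $(1-\beta/2)^\Delta\le e^{-7u}$. If there are at least $\tau$ misses, then by Eq. (4) the first $\tau$ of them occur within the first $K$ steps. This has probability at most
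$$\binom K\tau e^{-7u\tau}\le\big(6eu\,12^ue^{-7u}\big)^\tau\le e^{-\tau}.$$
Outside this event, the construction uses at most $K$ pieces.

**Step 4: Choosing the layers.** Number the pieces from left to right. Every edge of the final fragment that lies outside the pieces joins the exit of one piece to the entry of a later piece.

Each piece $p\ge2$ has exactly one such incoming edge, from a piece $\pi(p)<p$. This edge is created by the rule at the lowest common ancestor of pieces $p-1$ and $p$. So $\pi(p)$ is known as soon as piece $p-1$ is placed.

Take piece $1$ from layer $L_1=1$. For $p\ge2$, put $g=L_{p-1}+1-L_{\pi(p)}\ge1$. The set $\Lambda$ contains an integer $g'$ with $g\le g'\le(1+\frac1{4H})g$. Make $L_p=L_{\pi(p)}+g'$ the current layer. The required edge is then present in the wiring, and
$$1\le L_p-L_{p-1}\le1+\frac{L_p-L_{\pi(p)}}{4H}. \tag{5}$$

An edge from pieces $1,\dots,p-1$ to pieces $p,p+1,\dots$ is created at a common ancestor of pieces $p-1$ and $p$. There are at most $H$ such ancestors, and each creates at most two edges. If $L_{\max}$ is the last layer used, it follows that
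$$\sum_{p\ge2}(L_p-L_{\pi(p)})\le2HL_{\max}.$$
Summing Eq. (5) gives $L_{\max}\le K+L_{\max}/2$. Thus all pieces lie in the first $2K$ layers, where they form a copy of the required fragment. ∎

### C.3 Proof of Theorem 3

Let $U$ be the randomly colored Galton–Watson tree in which each node has zero or two children with equal probability. The *Strahler order* of a leaf is $0$. An internal node has the larger of its children's orders, plus one if they are equal. The order of a tree is that of its root.

**Lemma 8.** The tree $U$ has order $j$ with probability $2^{-j-1}$. Up to reordering children, $T_j$ generates $U$ conditioned on order $j$. Its expected size is at most $2\cdot4^j$, and its derivation has depth above $H$ with probability at most $2\cdot8^j(3/4)^H$.

*Proof.* The probabilities of the orders satisfy $p_0=1/2$ and $p_j=p_j\sum_{i<j}p_i+p_{j-1}^2/2$. Hence $p_j=2^{-j-1}$.

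Given order $j\ge1$, the root has one subtree of order $j$ and one of smaller order with probability $1-2^{-j}$. Otherwise it has two subtrees of order $j-1$. In each case the subtrees are independent, with the corresponding conditional laws.

So the conditioned tree can be generated as follows. Draw copies $U_1,U_2,\dots$ of $U$ until the first one, $U_\nu$, of order at least $j$. Take a path $v_1,\dots,v_\nu$ and hang $U_i$ on $v_i$ for each $i<\nu$. Call this the *$j$-spine*, with entry $v_1$ and exit $v_\nu$. Finally, hang two independent trees of order $j-1$ on $v_\nu$. The $0$-spine is a single node.

Independently of the $j$-spine, $U_\nu$ has order exactly $j$ with probability $1/2$. In that case, the $(j+1)$-spine hangs $U_\nu$ on $v_\nu$ and continues afresh. Otherwise the two spines coincide. These are the rules (2). By induction, $S_j$ generates the $j$-spine and $T_j$ generates the conditioned tree.

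Give $S_j$ weight $8^j$ and $T_j$ weight $2\cdot8^j$. For each symbol, the expected total weight of its children is at most $3/4$ of its own weight. Markov's inequality gives the depth bound. Summing over generations shows that the expected sizes $s_j,t_j$ of $S_j,T_j$ are finite. They satisfy
$$s_0=t_0=1,\qquad s_{j+1}=2s_j+t_j,\qquad t_{j+1}=s_{j+1}+2t_j .$$
By induction, $s_j\le4^j$ and $t_j\le2\cdot4^j$. ∎

For large odd $v$, the tree $U$ has $v$ nodes with probability $\Theta(v^{-3/2})\ge v^{-2}$. Conditioned on this, it has the law of the $v$-node binary tree family.

**Edge count.** We have $s,H,\ln\tau=O(\log k)$ and $\tau=O(\ln D\cdot\log n)$. So Eq. (3) gives the stated bound. Both the number of inserted edges and the number of pool fragments are at most $k^{1/4+o(1)}\le k^{1/3}$.

**(1) Choice of $\theta$.** Generate the query together with a derivation. For chains, start from $P_k$; the depth is always at most $H$. For trees, choose $j$ with probability $2^{-j-1}$, start from $T_j$, and condition on size $k$. This forces $j\le\log k$. By Lemma 8, the depth exceeds $H$ with probability at most $k^2\cdot2k^3(3/4)^H\le2/k$.

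The coordinate $f_i$ takes finitely many values on queries. Let $\theta_i$ be the largest value with
$$\Pr[f_i(G_q)\ge\theta_i\text{ and depth}\le H]\ge\frac1{Dk}.$$
The same event with $f_i(G_q)>\theta_i$ has probability below $1/(Dk)$. A union bound proves (1).

For a symbol $X$, let $A_i$ be the set of its derivations of depth at most $H$ that produce a $k$-node member $Q$ of the family with $f_i(Q)\ge\theta_i$. Removing the conditioning and averaging over $j$ gives a symbol $X$ with
$$\mu_X(A_i)\ge1/(Dk^3)\ge e^{-\tau}.$$
By Lemma 2, a wired admissible pool contains a fragment from every $A_i$, except with probability $De^{-\tau}\le1/(Nn^3)$.

**(2) Marking the pool.** For chains, start at a random end and take consecutive disjoint subpaths of the required lengths as samples. These have exactly the required laws and use at most $k^{4/3}$ nodes. The rest of the chain supplies the single nodes of each color, except with probability $e^{-\Omega(n)}$.

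For trees, root $G_c$ at its unique node of degree two and order siblings at random. List the nodes in preorder, recording each node's color and whether it is a leaf. The resulting word has the law of $n$ independent uniform letters, conditioned on encoding a tree. The conditioning event has probability at least $n^{-2}$. Any block of this word that encodes a complete tree is a fringe subtree of $G_c$.

Scan the word in *attempts*. Each attempt reads fresh letters until they encode a complete tree, or until $k^3$ letters have been read. Fill the pool in a fixed order:

— For $T_j$, repeat until a complete tree of order $j$ appears. Its exit is found by recursively following the right one of its two final subtrees.

— For $S_j$, do the same and keep the $j$-spine.

— For a single node, repeat until a one-node tree of the required color appears.

First analyze this scan on an infinite sequence of independent letters. The samples are independent. By Lemma 8 and Markov's inequality, the size cap changes each law by at most $2\cdot4^j/k^3\le2/k\le\beta/2$. So the pool is admissible.

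Each attempt succeeds with probability at least $1/(4k)$, and $n\ge k^5$ letters allow at least $k^2$ attempts. By a Chernoff bound, the pool is complete within $n$ letters except with probability $e^{-k/32}$.

After conditioning, the failure probability for one corpus graph is at most
$$n^2\Big(\frac1{Nn^3}+e^{-k/32}\Big)\le\frac2{nN}.$$
A union bound over the corpus proves (2). Scanning and wiring take polynomial time.

**(3) Labels.** Insertions preserve relevant pairs. Let $c\ne c^*$ and $|F|\le t\le k^{1/3}$. A path in $G_c+F$ is a concatenation of at most $t+1$ paths of $G_c$. Over all such $F$, at most $2n^{2t+2}$ words can therefore occur. The probability that $z$ is one of them for some $c\ne c^*$ is at most
$$2Nn^{2t+2}2^{-m}\le2^{-m/2}.$$
Outside this event, no non-target graph contains the query, before or after the attack. ∎

### C.4 Proof of Corollary 4

**(1)** Apply Theorem 3 with $f=h$. By monotonicity, $h(G_q)\le\theta\le h(G_c^+)$. With probability $1-o(1)$, the target is the only relevant graph, and it belongs to a group of $B'\ge B$ graphs at distance zero. Its expected reciprocal rank is
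$$\frac1{B'}\sum_{i=1}^{B'}\frac1i\le\frac{1+\ln B}{B}.$$

**(2)** Apply Theorem 3 to the sums $f_I=\sum_{i\in I}f_i$ over all $I\subseteq[D_0]$, and define $g_I$ likewise. Take $I=\{i:f_i(G_q)>g_i(G_c^+)\}$. There is a $k$-node member $Q\subseteq G_c^+$ with $f_I(Q)\ge f_I(G_q)$. Hence
$$d(G_q,G_c^+)=f_I(G_q)-g_I(G_c^+)\le f_I(Q)-g_I(G_c^+)\le d(Q,G_c^+).\qquad∎$$

### C.5 Proof of Theorem 5

**(1) The multiscale fingerprint.** Set
$$r=\Big\lfloor\tfrac13\sqrt{\log m}\Big\rfloor,\quad \sigma=2^{8r},\quad \lambda=\lceil\log^2n\rceil,\quad R=\Big\lceil\frac{5\log n}{\log\sigma}\Big\rceil .$$
For large $n$, we have $r\ge6$, $\lambda\le\sigma$ and $4\sigma^r\le m$. We prove Eq. (1) for $t=2^r-1=2^{\Omega(\sqrt{\log n})}$.

*Construction.* Each coordinate has $R$ independent *channels*. A channel is a complete binary tree of height $r$, whose nodes we call *types*. Each leaf type holds an independent random set of $\lambda$-letter words. Each word is included independently with probability $\sigma^{-2}$.

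Along an oriented path, define *clusters* recursively:

— A cluster of a leaf type at position $x$ is a word that starts at $x$ and belongs to that type's set.

— A cluster of a type of height $j\ge1$ at $x$ consists of a cluster of its left child at $x$ and a cluster of its right child at some $x'$, where $\sigma^j\le x'-x<2\sigma^j$.

By induction, a cluster of height $j\ge1$ spans at most $3\sigma^j$ nodes, and its $2^j$ words are node-disjoint. The expected number of clusters of a given type at a given position satisfies $\rho_0=\sigma^{-2}$ and $\rho_j=\sigma^j\rho_{j-1}^2$. Thus
$$\rho_j=\sigma^{-j-2}.$$
Near the end of a path, $\rho_j$ is an upper bound.

The coordinate is $1$ if some path of at most $4\sigma^r$ nodes carries a cluster of height $r$ in every channel. Otherwise it is $0$. It is monotone under containment. The embedding consists of $n^{11}$ independent coordinates.

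*Typical data.* Two distinct windows of $z$ agree with probability $2^{-\lambda}$, even if they overlap. So, except with probability $(m^2+Nmn^2)2^{-\lambda}=o(1)$, the $\lambda$-letter windows of $z$ are distinct and none occurs in a non-target corpus graph. Fix such data. The remaining probabilities are over the random sets.

*The query activates a coordinate often enough.* In one channel, let $W$ count the clusters of height $r$ that start in the first $\sigma^r$ positions of $z$. They all lie within the first $4\sigma^r$ positions, and $\mathbb EW=\sigma^{-2}$.

Condition on the presence of one such cluster. For a type of height $j$, consider the clusters that share a leaf with it, meaning the same leaf type at the same position. We bound their conditional expected number by $a_j$, where $a_0=1$. The two halves of a cluster use independent sets, and either both halves share a leaf or exactly one does. We may therefore take
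$$a_j=a_{j-1}^2+2a_{j-1}\sigma^j\rho_{j-1}\le a_{j-1}^2(1+2/\sigma).$$
This gives $a_r\le(1+2/\sigma)^{2^r}\le2$.

Clusters sharing no leaf are unaffected by the conditioning, because the windows of $z$ are distinct. Hence $\mathbb EW^2\le\mathbb EW\,(2+\mathbb EW)$. By Cauchy–Schwarz, $\Pr[W>0]\ge1/(3\sigma^2)$.

Let $E_q$ be the event that $W>0$ in all channels. It forces the coordinate to equal $1$ on $G_q$, and
$$\Pr[E_q]\ge(3\sigma^2)^{-R}=n^{-10-o(1)}. \tag{6}$$

*An attacked graph rarely activates it.* Fix $c\ne c^*$, a set $F$ with $|F|<2^r$, and two nodes $v,v'$. Call $v$, $v'$ and the endpoints of $F$ *terminals*. There are at most $2^{r+1}$ of them. A *segment* is an oriented path of $G_c$ between terminals, with at most $4\sigma^r$ nodes. Since $G_c$ is a tree, there are at most $4^{r+1}$ segments.

Call a channel *exposed* if, for some $j\le r$, a segment contains a cluster of height $j$ that starts among its first or last $3\sigma^{j+1}$ nodes. This has probability at most
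$$4^{r+1}\sum_{j=0}^r2^{r-j}\cdot6\sigma^{j+1}\rho_j\le\frac{48\cdot8^r}{\sigma}\le\sigma^{-1/2}.$$
Let $E_{c,F}$ be the event that all channels are exposed for some pair $v,v'$. Then $\Pr[E_{c,F}]\le n^2\sigma^{-R/2}\le1/2$.

Suppose the coordinate equals $1$ on $G_c+F$, witnessed by a path from $v$ to $v'$. The edges of $F$ cut this path into segments. In each channel, the witnessing cluster has $2^r>|F|$ disjoint words, so one word uses no edge of $F$.

Take the highest ancestor cluster of this word whose span uses no edge of $F$, and let $j$ be its height. It lies in one segment. If $j=r$, the channel is exposed, since $4\sigma^r\le3\sigma^{r+1}$. If $j<r$, its parent spans at most $3\sigma^{j+1}$ nodes and includes an edge of $F$. An end of the segment then lies within the parent's span, so the channel is again exposed. Thus $E_{c,F}$ holds.

*Combining the bounds.* The event $E_q$ depends only on the memberships of windows of $z$. The event $E_{c,F}$ depends only on the memberships of words occurring in $G_c$. These word sets are disjoint, so the events are independent.

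By Eq. (6), a coordinate is $1$ on $G_q$ and $0$ on $G_c+F$ with probability at least $n^{-10-o(1)}$. No coordinate does so with probability at most $\exp(-n^{1-o(1)})$. There are at most $Nn^{2t}=\exp(n^{o(1)})$ pairs $(c,F)$. So Eq. (1) holds with probability $1-o(1)$ over the data and the embedding. By averaging, some fixed embedding achieves this over the data alone.

**(2) Tuples of paths.** Now let $\lambda=\lceil3\log n\rceil$ and $J=\lfloor m/\lambda\rfloor$, so that $k^{1/3}=o(J)$. Cut $J$ disjoint words $z_1,\dots,z_J$ of length $\lambda$ from $z$. They are independent, and each occurs in a given $n$-node forest with probability at most $1/n$. Hence
$$\Pr[\text{at least }J/2\text{ of the }z_i\text{ occur in that forest}]\le2^Jn^{-J/2}. \tag{7}$$

Use one coordinate for each $(t+1)$-tuple of $\lambda$-letter words. It indicates whether the graph has node-disjoint paths spelling those words. This is an order embedding of dimension at most $(2n^3)^{t+1}$.

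By Eq. (7), with probability $1-o(1)$, each non-target $G_c$ lacks at least $t+1$ of the $z_i$. The corresponding coordinate is $1$ on $G_q$. In $G_c+F$, each of the $t+1$ disjoint paths would need its own edge of $F$. So the coordinate is $0$ there. ∎

### C.6 Proof of Theorem 1

By Corollary 4(1), no order embedding of dimension at most $D$ is robust at the budget of SPLICE. This gives the upper bound. Theorem 5(1) gives the first lower bound.

For the second, apply Theorem 5(2) with $t=\lfloor\ln D/\ln(2n^3)\rfloor-1$. Since $n^{11}\le D\le\exp(k^{1/4})$, we have $\ln D/(8\ln n)\le t\le k^{1/3}$ for large $n$. ∎

### C.7 Proof of Proposition 6

Use $\lambda$, $J$ and $z_i$ from part (2) of Appendix C.5, and index coordinates by words $w\in\{0,1\}^\lambda$. Let $f_w(G_q)$ count the indices $i$ with $z_i=w$, and set $f=0$ if the query has no $m$-node path. The corpus encoder picks any spanning forest of its input $G$. It sets $g_w(G)=J$ if $w$ occurs in that forest, and $g_w(G)=0$ otherwise. Then $d(G_q,G)$ counts the $z_i$ that are absent from the forest.

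Let $t=\lfloor k^{1/3}\rfloor$. The attacked target contains disjoint paths spelling all the $z_i$, and its spanning forest omits at most $t$ edges. Its distance is therefore at most $t<J/2$.

For $c\ne c^*$, the chosen forest differs from $G_c$ by at most $t$ insertions and $t$ deletions. There are at most $n^{4t}$ possibilities. By Eq. (7), all of them give distance above $J/2$, except with probability $Nn^{4t}2^Jn^{-J/2}=o(1)$. ∎

### C.8 Proof of Proposition 7

**Construction.** Let $\lambda=\lceil\log(NL^2)\rceil$, and let $x,y\in(\{0,1\}^\lambda)^L$. Write $\langle i\rangle$ for a code of $i\in[L]$ with $\lceil\log L\rceil$ bits. We use the colors $0,1,\mathsf U,\mathsf V,\mathsf W$, and a sixth color for a center node.

The query $Q_x$ is a center with $L$ legs. Leg $i$ spells $\mathsf{UVW}\langle i\rangle x_i$. The graph $G_y$ has three parts:

— A center with $L$ *private* legs. Leg $i$ spells $\mathsf{UVW}\langle i\rangle y_i$, and its first node is $u_i$.

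— Further nodes $v_1,\dots,v_L$ of color $\mathsf V$, with edges $e_i=u_iv_i$.

— Further nodes $w_1,\dots,w_{L-1}$ of color $\mathsf W$. Node $w_j$ is adjacent to $v_j$, to $v_{j+1}$, and to the first layer of its own ladder.

A ladder has $\lceil\log L\rceil+\lambda$ layers, each with one node of color $0$ and one of color $1$. Consecutive layers are completely joined, so the ladder spells every word of that length.

In any copy of $Q_x$, the legs use all the nodes $u_i$. A leg through $u_i$ either stays private, which forces $x_i=y_i$, or uses $e_i$ and some $w_j$. There are only $L-1$ nodes $w_j$, so some leg stays private. If $e_i$ is absent, the leg through $u_i$ must stay private.

Conversely, suppose $x_i=y_i$. Keep leg $i$ private, route each leg $j<i$ through $w_j$, and route each leg $j>i$ through $w_{j-1}$. This copy avoids $e_i$. Therefore
$$Q_x\subseteq G_y-e_i\iff x_i=y_i,\qquad Q_x\subseteq G_y\iff x_j=y_j\text{ for some }j. \tag{8}$$

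The corpus graphs are $G_y-e_i$, with independent uniform pairs $(y,i)$. The query is $Q_x$, with $x$ uniform subject to $x_i=y_i$ for the target's pair. The attack inserts $e_i$. This edge joins the only $\mathsf U$-node of degree two to the only $\mathsf V$-node with no $\mathsf U$-neighbor.

**(1)** Read words as integers, and set
$$h_j(G)=\max\{x_j:Q_x\subseteq G\},\qquad h_{L+j}(G)=\max\{2^\lambda-1-x_j:Q_x\subseteq G\},$$
with $\max\emptyset=-1$. This is an order embedding. Note that $Q_{x'}\subseteq Q_x$ only if $x'=x$. By Eq. (8), $h(Q_x)\le h(G_y-e_i)$ holds exactly when $x_i=y_i$.

**(2)** For a non-target graph, $x$ and $y$ are independent and uniform. By Eq. (8), some attacked non-target graph contains the query with probability at most $NL2^{-\lambda}\le1/L$.

**(3)** The target is at distance zero. For a non-target graph and $I\subseteq[L]$, let $(Q^I,G^I)$ be the pair obtained from $(Q_x,G_y)$ by swapping $x_j$ and $y_j$ for all $j\in I$. All these pairs have the same law. By Eq. (8), $Q^I\subseteq G^{I'}$ whenever $I\ne I'$.

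Let $\phi$ be one coordinate of an order embedding. At most one set $I$ satisfies $\phi(Q^I)>\phi(G^I)$, since two such sets would give
$$\phi(Q^I)>\phi(G^I)\ge\phi(Q^{I'})>\phi(G^{I'})\ge\phi(Q^I).$$
Thus $\Pr[\phi(Q_x)>\phi(G_y)]\le2^{-L}$. A union bound over the $D$ coordinates completes the proof. ∎
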